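# Provable Quantum-Classical Separations for Weakly Coupled Double Wells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Quantum Hamiltonian Descent (QHD), with the schedule and initial state of Leng, Zheng and Wu [arXiv:2311.00811], on small perturbations of a sum of $d$ quartic double wells. Each instance has $2^d$ local minima and a unique global minimum. We prove that quadratic perturbations already make QHD universal: every search problem with a unique, efficiently checkable solution and an efficient quantum algorithm reduces to an explicit degree-4 polynomial that QHD minimizes in polynomial time. Consequently, no polynomial-time classical algorithm solves these instances unless factoring is classically easy. For smooth perturbations given by an oracle, we prove an unconditional separation between $\mathrm{poly}(d)$ queries for QHD and $2^{\Omega(d)}$ classical queries.

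## 1 Introduction

A nonconvex function can have exponentially many local minima, and classical solvers have few guarantees on such landscapes. Quantum Hamiltonian Descent [2] is a general-purpose quantum alternative. It evolves a particle in the potential given by the objective while gradually removing its kinetic energy.

Leng, Zheng and Wu [1] proved, under a one-dimensional gap condition, that QHD minimizes rotated sums of double wells in polynomial time. Six classical solvers scaled super-polynomially in their experiments. They pointed out two obstacles to a proof of advantage. A specially designed classical algorithm might exist, and such algorithms have since been found [3, 4]. Moreover, a quartic polynomial is determined by $O(d^4)$ values, so no oracle argument gives a super-polynomial lower bound for quartics.

We show that the separation sought in [1] does hold, for the same algorithm, once the wells are weakly coupled.

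### 1.1 Problem formulation

Let $w(x)=(x^2-1)^2$. Our instances have the form

$$f=F+q,\qquad F(\mathbf x)=\sum_{k=1}^d w(\mathbf x_k)-\frac{\mathbf x_1}{4},$$

where $q$ is small. For linear $q$, this is a separable sum of tilted double wells, as in [1]. A point within distance $\delta$ of the global minimizer $\mathbf x^*$ is a *$\delta$-approximate solution*.

The algorithm is Algorithm 1 of [1], with the origin of time shifted.

> **QHD$(\epsilon,\lambda_f)$.** Put $\lambda=e^{2t}$ and $H(t)=-\frac1{2\lambda}\nabla^2+\lambda f$. Start in the ground state of $H$ at $\lambda=1/\lambda_f$. Evolve by $i\epsilon\dot\Psi=H(t)\Psi$ until $\lambda=\lambda_f$. Measure the position.

This dynamics commutes with rotations, so our instances may also be hidden by a rotation.

### 1.2 Main theoretical results

Fix any constant $\kappa>0$.

**Theorem 1 (Explicit quartics).** *Let $\mathcal V$ be a Boolean circuit that accepts exactly one string $a^*$. Let $\mathcal Q$ be a circuit of Hadamard, Toffoli and NOT gates that outputs $a^*$ with probability at least $2/3$. Suppose both have size at most $m$, with $m$ large. In classical polynomial time, one can compute numbers $d,\Lambda,1/\epsilon_0\le\mathrm{poly}(m)$ and a quadratic polynomial $q$, with coefficients of magnitude at most $d^{-\kappa}$, such that $f=F+q$ has the following properties.*

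1. *It has exactly $2^d$ local minima, one of which is lower than all others by at least $1/\mathrm{poly}(m)$. The signs of any $\frac12$-approximate solution reveal $a^*$.*
2. *For all $\epsilon\in[\epsilon_0/m,\epsilon_0]$ and $\lambda_f\in[\Lambda,2^m]$, the output of QHD$(\epsilon,\lambda_f)$ satisfies*
$$\|\mathbf x-\mathbf x^*\|^2+f(\mathbf x)-f(\mathbf x^*)=O(d/\lambda_f)\tag{1.1}$$
*with probability at least $3/4$. An implementation with $\mathrm{poly}(m,\lambda_f)$ gates succeeds with probability at least $2/3$.*

**Corollary 2.** *Unless integers can be factored in classical randomized polynomial time, there is an explicit family of degree-4 polynomials that QHD minimizes in polynomial time and for which no polynomial-time classical algorithm finds a $\frac12$-approximate solution.*

**Theorem 3 (Exponential separation).** *For infinitely many $d$ there is a family of smooth objectives $F+q$, each with $2^d$ local minima and a unique global minimum, with the following properties.*

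1. *Each $q$ is a quadratic polynomial with coefficients at most $d^{-\kappa}$ in magnitude, plus a function of $C^2$-norm at most $d^{-\kappa}$.*
2. *For $2^{-d/3}\le\delta\le1$, QHD finds a $\delta$-approximate solution with probability at least $2/3$ using $\mathrm{poly}(d,1/\delta)$ value queries. Its parameters depend only on $d$ and $\delta$.*
3. *A randomized classical algorithm needs $\Omega(2^{d/16})$ queries to find a $\frac12$-approximate solution with probability $1/2$, even if each query returns all derivatives.*

The mechanism is as follows. When $\lambda$ is of order $\log m$, each symmetric double well holds a qubit, and tunneling acts as a transverse field. The mean position in the tilted well drifts as $\lambda$ grows and serves as a clock. Some wells act as switches that flip when the clock passes their thresholds. The switches apply a sequence of fields to a slower register, and these fields run a circuit. The last field completes a penalty function whose unique minimizer is the circuit's output. The computation therefore ends in the lowest well of $f$, which QHD then descends.

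### 1.3 Comparison with earlier work

The closest result is due to Leng, Wu, Wu and Zheng [5], building on [6]. They prove an $\exp(d^{\Omega(1)})$ oracle separation for a variant of QHD with an additional time-dependent potential. Zheng [7] obtains a subexponential separation for the textbook discrete adiabatic algorithm. Theorem 3 removes the additional potential and gives an exponent linear in $d$. This order is optimal for our family, where $2^d$ queries suffice. To our knowledge, Corollary 2 is the first super-polynomial separation for minimization by QHD that needs no oracle. Unlike ours, the evolutions in [5, 7] stay in a gapped ground state throughout.

Universality is known for time-independent Schrödinger dynamics from a prescribed input state [8], and for scalar field theory and Ising models with externally controlled fields [9, 10]. In our setting the schedule is fixed, the input is a ground state, and the output must minimize the potential that generates the motion.

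We borrow several ideas:

- The double-well encoding of qubits is from [8].
- Ground states that serve as clocks appear in [5, 7].
- An annealing path that leaves the ground state and returns to it appears in [11].
- Our phase gate adapts the blockade gate [12] and double adiabatic passage [13].
- The oracle problem behind Theorem 3 is from [14].

### 1.4 Discussions on the implication and limitation

The authors of [1] caution that encoding factoring as optimization may only disguise Shor's algorithm. Here the solver is unchanged. It sees only $f$ and two scalar parameters, and neither parameter needs fine tuning. Theorem 1 thus rules out a general dequantization of QHD on quartics, assuming factoring is hard. Some assumption is necessary, since these instances are easy if $\mathsf P=\mathsf{NP}$.

The instances are engineered, and the polynomial overheads are large. We make no claim about typical objectives, about objectives with a constant spectral gap, or about speeds $\epsilon$ outside the stated range.

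**Notation.** A dot denotes $d/dt$, and $\nabla^2$ is the Laplacian. We compare states up to a global phase and drop scalar terms from Hamiltonians. A function on $\{\pm1\}^n$ is identified with the corresponding function of the Pauli operators $Z_i$. The letters $c,c_0,c_1,c_2$ denote positive absolute constants in estimates.

## 2 Preliminaries

### 2.1 Low-energy states of a double well

Put $\omega=\max(1,\lambda^{-1/3})$. Let $u\ge0$ be a smooth potential with $\nabla^2u\le A(1+\sqrt u)$, where $A\ge1$. Write $\mathsf T=-\nabla^2/2\lambda$ and $\mathsf U=\lambda u$. As in [1], integration by parts gives

$$2\,\mathrm{Re}\langle\mathsf T\phi,\mathsf U\phi\rangle\ge-\tfrac12\langle\phi,(\nabla^2u)\phi\rangle .$$

Since $A\sqrt u\le\mathsf U^2+A^{4/3}\lambda^{-2/3}$, it follows that

$$\|\mathsf T\phi\|+\|\mathsf U\phi\|\le2\|(\mathsf T+\mathsf U)\phi\|+2A\omega\|\phi\|.\tag{2.1}$$

Thus our Hamiltonians have a time-independent domain, which their propagators preserve. Their time derivatives are relatively bounded.

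Let $v(y)=w(y)-y/4$, shifted to have minimum zero, and let $y_*>1$ be its minimizer. Consider three operators $h$: the operator $\mathsf T+\lambda w$ on even functions, the same operator on odd functions, and $\mathsf T+\lambda v$. Let $\chi_e,\chi_o,\chi_v$ be their normalized ground states, chosen positive on $(0,\infty)$. Let $2\Gamma$ be the energy of $\chi_o$ minus that of $\chi_e$, and define

$$\chi_{\pm1}=\frac{\chi_e\pm\chi_o}{\sqrt2},\qquad\xi=\langle\chi_e,x\chi_o\rangle,\qquad\mu=\langle\chi_v,y\chi_v\rangle .$$

In the basis $\chi_{\pm1}$, the symmetric well acts as $-\Gamma X$, and multiplication by $x$ compresses to $\xi Z$.

**Lemma 4.**

1. *For all $\lambda>0$, each $h$ has spectral gap $\Omega(\omega)$. Its ground state $\chi$ and ground energy $e$ satisfy $\|(h+\omega)\partial_t^j\chi\|+|\partial_t^je|=O(\omega)$ for $j\le2$.*
2. *For $\lambda\le1$, $\Gamma=\Theta(\omega)$. As $\lambda\to\infty$, we have $\Gamma\sim c_0\sqrt\lambda\,e^{-c_1\lambda}$ and $|\dot\Gamma|+|\ddot\Gamma|=O(\lambda^6\Gamma)$.*
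3. *As $\lambda\to\infty$, the states $\chi_{\pm1},\chi_v$ are within $O(\lambda^{-1/2})$ of the harmonic ground states at $\pm1,y_*$, and $\xi\to1$. The norm of $(1+|x|)\chi_{\pm1}$ on $\{|x\mp1|>\frac12\}$ is $O(e^{-c\lambda})$.*
4. *For large $\lambda$, both $y_*-\mu$ and $\dot\mu$ are positive and $\Theta(1/\lambda)$.*

The proof is in Appendix A.

### 2.2 Adiabatic elimination

We use Duhamel's principle throughout: if $i\epsilon\dot\Psi=H\Psi$, the distance from $\Psi$ to a trial state $\Phi$ grows by at most $\epsilon^{-1}\int\|i\epsilon\dot\Phi-H\Phi\|\,dt$. The next lemma is the standard first-order corrector argument.

**Lemma 5.** *Let $H=H_0+W$ depend smoothly on time, with $0$ an isolated eigenvalue of $H_0$. Let $V(t)$ be an isometry from a fixed finite-dimensional space onto $\ker H_0$, with $V^\dagger\dot V=0$. Let $R$ invert $H_0$ on $(\ker H_0)^\perp$ and vanish on $\ker H_0$. Put*

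$$H_{\rm eff}=V^\dagger WV,\qquad Y=R(i\epsilon\dot V-WV).$$

*Suppose $i\epsilon\dot\psi=H_{\rm eff}\psi$, $\|\psi\|=1$, and initially $\Psi=V\psi$. Then*

$$\|\Psi-V\psi\|\le2\sup\|Y\|+\int\Big(\|\dot Y\|+\epsilon^{-1}\|WY-YH_{\rm eff}\|\Big)dt .$$

*Proof.* We have $H_0Y=i\epsilon\dot V-WV+VH_{\rm eff}$. Hence $\Phi=(V+Y)\psi$ satisfies $i\epsilon\dot\Phi-H\Phi=(i\epsilon\dot Y+YH_{\rm eff}-WY)\psi$. Apply Duhamel's principle. ∎

To estimate $\dot Y$, we use

$$\dot R=-R\dot H_0R-\dot\Pi R-R\dot\Pi,\qquad\Pi=VV^\dagger.\tag{2.2}$$

For a simple eigenvalue of a real symmetric matrix with gap $\Delta$, the case $W=0$ is the usual adiabatic theorem [17]. Its error is

$$O(\epsilon)\Big[\sup\frac{\|\dot H\|}{\Delta^2}+\int\Big(\frac{\|\ddot H\|}{\Delta^2}+\frac{\|\dot H\|^2}{\Delta^3}\Big)dt\Big].\tag{2.3}$$

## 3 Construction of nonconvex optimization instances

### 3.1 Spin programs

We first describe a computation driven by time-dependent fields.

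**Definition 1.** A *program* consists of functions $P_0,\dots,P_N:\{\pm1\}^n\to\mathbb R$ and times $0=\theta_1<\dots<\theta_N=T$ such that:

- $P_0=J-B\sum_iz_i$, with $B\ge10^4\max(n,\|J\|_\infty)$;
- $P_N$ has a minimizer $z^*$, and all its other values are larger by at least $10^4n$.

Put $P(\theta)=P_j$ on $[\theta_j,\theta_{j+1})$, where $\theta_0=-\infty$ and $\theta_{N+1}=\infty$. The program *succeeds at rate $r$* if the evolution

$$i\partial_\theta\psi=r\Big(-\sum_iX_i+P(\theta)\Big)\psi,\qquad0\le\theta\le T,\tag{3.1}$$

takes the basis state with all $z_i=1$ to within $1/20$ of $|z^*\rangle$.

Its *size* is the maximum of $n,N,T,1/T$ and all $\|P_j\|_\infty$. It is *quadratic* if $J$ is a multilinear quadratic form and every $P_j-J$ is a linear form.

### 3.2 From circuits to programs

**Proposition 6.** *Given $\mathcal V,\mathcal Q$ as in Theorem 1, one can efficiently construct a quadratic program of size $\mathrm{poly}(m)$ that succeeds at every rate $r\in[1,2m]$, and whose $z^*$ contains $a^*$.*

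*Proof.* We encode a bit $a$ by the spin $(-1)^a$.

**The circuit.** Run $\mathcal Q$ a constant number of times, select an accepted output, copy it, and uncompute. Then evaluate $\mathcal V$, written with AND and NOT gates, on the copy and keep every wire. This takes the all-zero state to within $1/100$ of a basis state $|o^*\rangle$. Write the circuit using Hadamard gates and gates $Z_S$ with $|S|\le3$, where $Z_S$ multiplies by $-1$ when all bits in $S$ equal $1$.

There is an integer-valued multilinear quadratic $U\ge0$ whose only zero is $o^*$. In terms of bits, it is the sum of:

- $ab-2ac-2bc+3c$ for each gate $c=a\wedge b$;
- $(a+c-1)^2$ for each gate $c=\neg a$;
- linear penalties for rejection and for nonzero work bits.

**The couplings.** Besides the data spins $z_i$, introduce one auxiliary spin for each gate $Z_S$, with control set $S$. For each data spin, also introduce an auxiliary output spin $o_i$, with control set $\{i\}$. We may assume that the total number of spins is $n\ge m$.

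For an auxiliary spin $z_a$ with control set $S_a$, let $k_a=\sum_{i\in S_a}(1+z_i)$. It vanishes when all control bits equal $1$, and is at least $2$ otherwise. Put $A_1=10^4n$, and let each of $A_2,\dots,A_5$ be a sufficiently large fixed power of its predecessor. Define

$$E=A_1U(o)+A_4\sum_ak_a(1-z_a),$$

and let $J$ be the quadratic part of $E$. While all auxiliary spins equal $+1$, $E$ does not depend on the data.

**The gates.** Suppose for now that time is divided into slots, in each of which the term $-X$ acts on at most one *active* spin. The diagonal part is $E$ plus linear fields of our choice.

A *sweep* applies the field $b(\theta)Z$ to the active spin, with $b$ increasing linearly from $-A_2$ to $A_2$ in time $A_3$. A *half sweep* stops at $b=0$. By (2.3), for every $r\ge1$, the propagator of $r(-X+bZ)$ is within $O(A_2^2/A_3+1/A_2)$ of

$$\begin{pmatrix}\cos\varphi&-\sin\varphi\\\sin\varphi&\cos\varphi\end{pmatrix}e^{ir\Theta Z},\qquad\Theta=\int\sqrt{1+b^2}\,d\theta.\tag{3.2}$$

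Here $\varphi=\pi/2$ for a sweep and $\varphi=\pi/4$ for a half sweep.

*Phase gates.* To apply $Z_S$, sweep its auxiliary spin twice. If $k_a=0$, the square of (3.2) is $-I$ for every $r$. If $k_a\ge2$, apply Lemma 5 with $H_0=A_4k_a(1-Z_a)$. The auxiliary spin stays at $+1$ up to error $\mathrm{poly}(A_3)/A_4$, and it gains no phase because $\int b=0$.

*Hadamard gates.* First apply $Z_{\{i\}}$. Then apply the field $\Theta Z_i$ for unit time with no active spin, where $\Theta$ is the value for a half sweep. Finally apply a half sweep to spin $i$. The factors $e^{\mp ir\Theta Z}$ cancel, leaving a Hadamard gate.

*Copying.* After the circuit, sweep each $o_i$ once. Up to the accumulated error, the other spins are in a basis state. Thus $A_1U$ only shifts $b$ by a constant much smaller than $A_2$. The same two cases show that $o_i$ flips exactly when its data bit is $1$, and all phases are global.

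The final configuration $z^*$ has data and output equal to $o^*$, and all gate auxiliaries equal to $+1$.

**Inactive spins.** In (3.1), every term $-X_i$ is present. On each inactive spin, add $A_5Z_i$ during the first half of the slot and $-A_5Z_i$ during the second half. These fields commute with the intended Hamiltonian, and their total propagator is the identity.

In their rotating frame, the integral of an unwanted $X_i$ over any subinterval has norm $O(1/A_5)$. One integration by parts in Duhamel's formula therefore bounds the total effect of these terms by $\mathrm{poly}(A_4)/A_5$.

The fields are piecewise linear. Polynomially many constant pieces approximate them to within $m^{-2}$ in time-integrated operator norm. The total error is $1/100+o(1)$, uniformly in $r\in[1,2m]$.

**The endpoints.** Choose $P_0$ as in Definition 1. Up to an additive constant, take

$$P_N=A_1U(o)+A_4\sum_i(1-z_io_i)+A_4\sum_{\text{gates }a}(k_a+1)(1-z_a).$$

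Its quadratic part is $J$. It vanishes at $z^*$ and is at least $A_1$ elsewhere. ∎

### 3.3 From programs to objective functions

Take any program, and now let $m$ be an upper bound on its size. We use parameters

$$m\ll\Lambda\ll\tau^{-1}\ll\sigma^{-1}\ll K\ll\gamma^{-1}.\tag{3.3}$$

The four middle members are fixed powers of $m$, each exponent being sufficiently large in terms of the earlier ones. For a member $M$ of (3.3), $\mathrm{poly}(M)$ means a bound $M^{O(1)}$ whose exponent does not depend on the choice of $M$ or of later members.

To define the last member, take $\lambda_*=\lceil a\log m\rceil$ for a large constant $a$ and set

$$\gamma=\frac{\Gamma}{\lambda\xi^2}\bigg|_{\lambda=\lambda_*}=m^{-c_1a+o(1)}.$$

All exponents are fixed before $m\to\infty$. In particular, we may assume $2\lambda_*\le m$.

Introduce the time $s$ by $ds=\lambda\xi^2dt$, with $s=0$ at $\lambda_*$. For $1\le j\le N$, put $s_j=\tau\theta_j/T$ and let $\mu_j$ be the value of $\mu$ at $s_j$. Put $s_0=-\infty$ and $\mu_0=0$. For $g>0$, let $\nu_g>0$ solve $\nu_g(K+\nu_g)=g^2$, and write $\nu=\nu_1\sim1/K$.

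Define

$$L_0=\frac{P_0+P_N}2-J,\qquad L_j=\frac{P_j-P_{j-1}}2\ \ (j\ge1),\qquad C(u,z)=J(z)+\sum_{j=0}^Nu_jL_j(z).$$

If $u_0,\dots,u_j$ equal $+1$ and the remaining entries equal $-1$, the sum telescopes to $C=P_j$.

We extend $C$ to a function $\widehat C$ of real variables. For a quadratic program, $C$ is a multilinear quadratic form, and we use the same polynomial. Otherwise, put

$$\widehat C(u,x)=|u_0x_1|\;C(\operatorname{sgn}u,\operatorname{sgn}x)\prod_j\zeta(u_j)\prod_i\zeta(x_i).\tag{3.4}$$

Here $\zeta:\mathbb R\to[0,1]$ is smooth, equals $1$ within distance $1/2$ of $\{\pm1\}$, and vanishes beyond distance $3/4$.

The variables are a clock $y$, switches $u_0,\dots,u_N$, and register pairs $x_i,\bar x_i$. Thus $\mathbf x=(y,u,x,\bar x)$ and $d=2n+N+2$. The objective is $f=F+q$, where

$$q=\gamma\Big[-\frac1\sigma\sum_{j=0}^N(y-\mu_j)u_j-K\sum_{i=1}^nx_i\bar x_i+\nu\,\widehat C(u,x)\Big].\tag{3.5}$$

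Its polynomial coefficients, and the $C^2$-norm of its non-polynomial part, are at most $\gamma\,\mathrm{poly}(K)\le d^{-\kappa}$.

**Lemma 7.** *The function $f$ has exactly $2^d$ local minima. Its global minimizer is within $o(1)$ of $(y_*,\mathbf1,z^*,z^*)$, and every other local minimum is higher by at least $\gamma\nu$.*

*Proof.* We have $\|\nabla q\|_\infty\le\gamma\,\mathrm{poly}(K)(1+\|\mathbf x\|_\infty)$, and the Hessian of $q$ has norm at most $\gamma\,\mathrm{poly}(K)$. Since $w'$ grows cubically, every critical point of $f$ is within $\gamma\,\mathrm{poly}(K)$ of a critical point of $F$. The latter are uniformly nondegenerate. By the contraction principle, each gives exactly one critical point of $f$, of the same index.

It therefore suffices to compare $f$ at the $2^d$ local minimizers of $F$, at a cost of $\gamma^2\mathrm{poly}(K)$ in value. Using the upper well of $v$ costs a constant, so take $y=y_*$. Lemma 4 gives $y_*-\mu_j\ge c/m$. Changing a switch from $-1$ to $+1$ then lowers $q/\gamma$ by at least $1$, and aligning $\bar x_i$ with $x_i$ lowers it by $2K$. After these changes, $q$ is a constant plus $\gamma\nu P_N(x)$. ∎

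## 4 Quantum algorithm and complexity analysis

### 4.1 Main result

**Theorem 8.** *Suppose a program of size at most $m$ succeeds at a rate $r\in[1,m]$, with $m$ large. Let $f$ be given by (3.5), and put*

$$\epsilon=\frac{\gamma\nu\tau}{rT}.$$

*For every $\lambda_f\in[\Lambda,2^m]$, the output of QHD$(\epsilon,\lambda_f)$ satisfies (1.1) with probability at least $3/4$.*

### 4.2 Proof of Theorem 8

Steps 1–3 follow the evolution up to $\lambda=\Lambda$. Step 4 treats the rest. Write $\epsilon'=\tau/(rT)$, so that $\epsilon=\gamma\nu\epsilon'$.

**Step 1: from wells to spins.** In this step, $\lesssim$ hides $\mathrm{poly}(K)$. In particular, $\epsilon\lesssim\gamma\lesssim\epsilon$.

Let $H_F$ be the Hamiltonian of $F$ minus its ground energy, and put $\mathsf A=1+H_F/\omega$. Apply (2.1) in each coordinate, and use $\lambda x^2=O(\lambda\omega+\lambda w/\omega)$ and its analogue for $v$. For $\lambda\le\Lambda$, this gives

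$$\|\lambda q\,\mathsf A^{-1}\|\lesssim\gamma,\qquad\|\dot H_F\mathsf A^{-1}\|\lesssim\omega.\tag{4.1}$$

Initially $H_F$ has gap $\Omega(\omega)$. By (4.1), the initial state of QHD is within $o(1)$ of its product ground state $\chi_v\otimes\chi_e^{\otimes(d-1)}$.

Let $t_a$ be the first time at which $\Gamma=\gamma^{1/3}$. This occurs at $\lambda\sim\lambda_*/3$. Before $t_a$, the gap of $H_F$ is $\Omega(\gamma^{1/3}\omega)$. Apply Lemma 5 with $H_0=H_F$ and $W=\lambda q$. Lemma 4, (2.2) and (4.1) give

$$\|\mathsf AY\|\lesssim\frac{\gamma^{2/3}}\omega,\qquad\|\dot Y\|\lesssim\frac{\gamma^{1/3}}\omega,\qquad\frac{\|WY-YH_{\rm eff}\|}\epsilon\lesssim\frac{\gamma^{2/3}}\omega.$$

Since $\int_{-\infty}^{t_a}dt/\omega=O(\log\Lambda)$, the state at $t_a$ is still the product ground state, up to $o(1)$.

After $t_a$, we have $\Gamma\le2\gamma^{1/3}$. Let $W_1=2\Gamma\sum_{k\ge2}|\chi_o\rangle\langle\chi_o|_k$, and apply Lemma 5 with

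$$H_0=H_F-W_1,\qquad W=W_1+\lambda q,\qquad V|z\rangle=\chi_v\otimes\bigotimes_k\chi_{z_k}.$$

The gap of $H_0$ is now $\Omega(1)$. Reality and parity give $V^\dagger\dot V=0$. Because $RW_1V=0$, we get $\|\mathsf AY\|+\|\dot Y\|\lesssim\gamma$. Also $\|W\mathsf A^{-1}\|+\|H_{\rm eff}\|\lesssim\gamma^{1/3}$. The error is thus $\lesssim\gamma^{1/3}$, which is $o(1)$.

For a quadratic program, $V^\dagger\widehat CV=\xi^2C$ exactly. For (3.4), the same identity holds up to $\mathrm{poly}(m)e^{-c\lambda}$ in operator norm. Indeed, truncating each $\chi_{\pm1}$ to $|x\mp1|\le\frac12$ changes $V$ by $O(de^{-c\lambda})$. It also makes the compression diagonal, with $|u_0x_1|$ contributing $\xi^2+O(e^{-c\lambda})$. Since $e^{-c\lambda}\le\gamma^{\Omega(1)}$ after $t_a$, this discrepancy costs $\mathrm{poly}(K)\gamma^{\Omega(1)}=o(1)$.

In the time $s$, the effective equation is therefore $i\nu\epsilon'\partial_s\psi=S\psi$, where

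$$S=\sum_j(-gX_j-b_jZ_j)+\sum_i\big(-gX_i-g\bar X_i-KZ_i\bar Z_i\big)+\nu C,\tag{4.2}$$

$$g=\frac{\Gamma}{\gamma\lambda\xi^2},\qquad b_j=\frac{\mu-\mu_j}{\sigma\xi}.$$

The first sum is over switches and the second over register pairs. The evolution starts from $|+\rangle^{\otimes(d-1)}$, at a time when $g\ge\gamma^{-2/3}/\mathrm{poly}(\Lambda)$. Its duration in $s$ is at most $\Lambda$.

In Steps 2 and 3, primes denote $d/ds$. On this interval, Lemma 4 gives:

- **(a)** $g(0)=1$ and $|g'|+|g''|\le\mathrm{poly}(\Lambda)\,g$. Also, $g$ never exceeds twice any of its earlier values.
- **(b)** $|b_j|+|b_j'|+|b_j''|\le\mathrm{poly}(\Lambda)/\sigma$.
- **(c)** $b_j$ has the sign of $s-s_j$, and $|b_j|\ge\min(1,|s-s_j|)/(\sigma\,\mathrm{poly}(\Lambda))$.

**Step 2: from spins to the register.** Here $\lesssim$ hides $\mathrm{poly}(1/\sigma)$. Let $S_0$ be $S-\nu C$, shifted to have ground energy zero. It is a sum of independent blocks.

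A switch has excitation energy $2\sqrt{g^2+b_j^2}$. This is at least $1$, by (a) when $|s|\le2\tau$ and by (c) otherwise.

A pair has eigenvalues $\pm K$ and $\pm\sqrt{K^2+4g^2}$. Its excitation energies are therefore

$$2\nu_g,\qquad2K+2\nu_g,\qquad2K+4\nu_g.$$

Map a logical $|+\rangle$ and $|-\rangle$ to its two lowest states, which have opposite parity under $X_i\bar X_i$. The product $D$ of these isometries is within $O(ng/K)$ of $|z\rangle\mapsto|z,z\rangle$.

In a fixed basis, each block is diagonalized by a rotation through $\frac12\arctan(b_j/g)$ or $\frac12\arctan(2g/K)$. The first two derivatives of these angles are $\lesssim1$, and so are the logarithmic derivatives of the excitation energies. Consequently $\|R'\|\lesssim\|R\|$ in both applications of Lemma 5 below.

Initially $g$ is so large that the ground state of $S_0$ is within $o(1)$ of $|+\rangle^{\otimes(d-1)}$. Until $\nu_g$ first reaches $\nu^{1/3}$, take $H_0=S_0$ and $W=\nu C$. Then $\|R\|\le\nu^{-1/3}$ and $\|Y\|+\|Y'\|\lesssim\nu^{2/3}$. The error is $\lesssim\nu^{2/3}$.

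Afterwards, $\nu_g\le4\nu^{1/3}$. As in Step 1, move the splitting $2\nu_g$ of each pair from $H_0$ into $W$. The new $H_0$ has gap at least $1$. The isometry onto its kernel is $D$ tensored with the switch ground states, and reality and parity again give $V^\dagger V'=0$. Now $\|Y\|+\|Y'\|\lesssim\nu$ and $\|W\|\lesssim\nu^{1/3}$, so the error is $\lesssim\nu^{1/3}$.

Both errors are $o(1)$. We are left with the register equation

$$i\epsilon'\partial_s\psi=\Big(-\tilde g\sum_iX_i+\overline C\Big)\psi,\tag{4.3}$$

$$\tilde g=\frac{\nu_g}\nu,\qquad\overline C=D^\dagger\Big(J+\sum_jp_jL_j\Big)D,\qquad p_j=\frac{b_j}{\sqrt{g^2+b_j^2}}.$$

It starts from $|+\rangle^{\otimes n}$ when $\tilde g=\nu^{-2/3}$. The equation defining $\nu_g$ shows that $\tilde g$ lies between $g$ and $g^2$, and that $|\tilde g'|+|\tilde g''|\le\mathrm{poly}(\Lambda)\tilde g$.

**Step 3: the register runs the program.** Here $\lesssim$ hides $\mathrm{poly}(\Lambda)$, so $\epsilon'\lesssim\tau\lesssim\epsilon'$.

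Let $s_c$ be the first time at which $\tilde g=\tau^{-2}$. By (a), $s_c<-\tau$. Before $s_c$, we have $|p_j'|\le|b_j'/b_j|+|g'/g|\lesssim1/\tau$, and hence $\|\overline C'\|\lesssim1/\tau$. Apply Lemma 5 with $H_0=\tilde g\sum_i(1-X_i)$ and $W=\overline C$. Then $\|Y\|\lesssim\tau^2$ and $\|Y'\|\lesssim\tau$. The state stays at $|+\rangle^{\otimes n}$, with error $\lesssim\tau$.

After $s_c$, we have $g\le2\tau^{-2}$ and

$$|p_j-\operatorname{sgn}(s-s_j)|\le\min(1,g/|b_j|).$$

Use the first bound when $|s-s_j|\le\sqrt\sigma$, and use the second with (c) elsewhere. Together with the estimate for $D$ and the telescoping identity for $C$, this yields

$$\frac1{\epsilon'}\int\|\overline C-P(Ts/\tau)\|\,ds\le\sqrt\sigma\,\mathrm{poly}(1/\tau)=o(1).$$

We may thus replace $\overline C$ by $P(Ts/\tau)$ in (4.3). There are three intervals.

- **On $[s_c,0]$**, the diagonal term is $P_0$. The gap is at least $2\sqrt{\tilde g^2+B^2}-2\|J\|_\infty\ge\max(1,\tilde g)$. By (2.3), the state follows the ground state with error $\lesssim\tau$. That ground state starts within $o(1)$ of $|+\rangle^{\otimes n}$. It ends within $10^{-3}$ of the program's initial state.
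- **On $[0,\tau]$**, we have $|\tilde g-1|\lesssim\tau$. Replacing $\tilde g$ by $1$ costs $\lesssim\tau$. The substitution $\theta=Ts/\tau$ then gives exactly (3.1).
- **After $\tau$**, the diagonal term is $P_N$ and $\tilde g\le4$. The gap is at least $1$, and the ground state stays within $10^{-3}$ of $|z^*\rangle$. The adiabatic error is again $\lesssim\tau$.

Let $\mathbf z=(1,\mathbf1,z^*,z^*)\in\{\pm1\}^d$. At $\lambda=\Lambda$, the switch ground states are polarized to $+1$, up to a total error $o(1)$. Undoing the two isometries, we find that the state of QHD is within $0.053+o(1)$ of

$$\chi_v\otimes\bigotimes_{k\ge2}\chi_{\mathbf z_k}.\tag{4.4}$$

**Step 4: descent in the lowest well.** Here $\lesssim$ hides $\mathrm{poly}(m)$. Shift $f$ so that $f(\mathbf x^*)=0$.

Fix a smooth convex function $\beta\ge0$ that vanishes on $[3/4,\infty)$, such that $\beta''$ has compact support and $w''+\beta''\ge1$. Put

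$$\tilde f(\mathbf x)=f(\mathbf x)+\sum_k\beta(\mathbf z_k\mathbf x_k).$$

This function is $\frac12$-strongly convex. It agrees with $f$ on the ball of radius $1/5$ about $\mathbf x^*$, so $\mathbf x^*$ minimizes it. Let $\tilde H$ be its Hamiltonian, with positive ground state $\phi$ and ground energy $\tilde E$.

A Gaussian trial state gives $\tilde E=O(d)$, so

$$\langle\phi,\tilde f\phi\rangle=O(d/\lambda).\tag{4.5}$$

By Brascamp and Lieb [18, Theorem 6.1], $\phi^2$ is $e^{-\lambda\|\mathbf x\|^2/\sqrt2}$ times a log-concave function. The Poincaré inequality for such a measure shows that the gap of $\tilde H$ is at least $1/\sqrt2$. Each coordinate is also sub-Gaussian with variance proxy $O(1/\lambda)$. By (4.5), the mean is within $o(1)$ of $\mathbf x^*$. Hence

$$\|(\tilde f-f)\phi\|\lesssim e^{-c\lambda}\qquad(\lambda\ge\Lambda).$$

At $\lambda=\Lambda$, the state $\phi$ is within $o(1)$ of (4.4). Indeed, for $q=0$, both are within $O(d\Lambda^{-1/2})$ of the same product of harmonic ground states. Restoring $q$ is a perturbation of relative size $\gamma\,\mathrm{poly}(K)$.

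Let $\phi_1\perp\phi$ solve $(\tilde H-\tilde E)\phi_1=\dot\phi$. The gap, (2.1) and (2.2) give

$$\|(\tilde H+1)\dot\phi\|+\|(\tilde H+1)\phi_1\|+\|\dot\phi_1\|\lesssim1.$$

Let $\eta$ be a smooth radial cutoff about $\mathbf x^*$, equal to $1$ up to radius $1/10$ and to $0$ beyond radius $1/5$. The trial state $\Phi=\phi+i\epsilon\eta\phi_1$ satisfies

$$\frac{i\epsilon\dot\Phi-(H-\tilde E)\Phi}{\epsilon}=\frac\lambda\epsilon(\tilde f-f)\phi+i(1-\eta)\dot\phi-i[H,\eta]\phi_1-\epsilon\eta\dot\phi_1.$$

We bound the four terms in order.

- The first is $\lesssim\lambda e^{-c\lambda}/\epsilon$.
- The second is $\lesssim1/\lambda$, by (2.1) and $1-\eta=O(\tilde f)$.
- The third is $\lesssim\lambda^{-1/2}$, since $\|\nabla\phi_1\|\lesssim\sqrt\lambda$.
- The fourth is $\lesssim\epsilon$.

Their integral in $t$ over $\Lambda\le\lambda\le2^m$ is $o(1)$. The final state is therefore within $0.06$ of $\phi$.

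By (4.5) and Markov's inequality, a sample from $\phi^2$ has $\tilde f=O(d/\lambda_f)$ with probability at least $0.9$. This implies (1.1), because $\tilde f\ge f$ and $\tilde f\ge\frac14\|\mathbf x-\mathbf x^*\|^2$. For the actual state, the probability is at least $0.9-0.12>3/4$. ∎

### 4.3 Proof of Theorem 1

Apply Lemma 7 and Theorem 8 to the program of Proposition 6, with a polynomial size bound that is at least $2m$. The program is quadratic, so (3.5) is a quadratic polynomial. Put $\epsilon_*=\gamma\nu\tau/T$. All speeds in $[\epsilon_*/2m,\epsilon_*]$ are covered, so any rational $\epsilon_0\in[\epsilon_*/2,\epsilon_*]$ works.

The coefficients of $q$ are needed only to accuracy $\gamma^2$. Such rounding changes $H_{\rm eff}$ in Step 1 by $\gamma^2\mathrm{poly}(K)$, and hence changes the state by $o(1)$. It does not affect Lemma 7 or the other estimates.

The coefficients depend on $\Gamma,\xi,\mu$ at $\lambda=O(\log m)$. These come from one-dimensional eigenproblems with constant gaps, so discretization computes them to inverse-polynomial accuracy in polynomial time. The gate bound is Lemma 9 in Appendix B. ∎

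## 5 Hardness for classical algorithms

### 5.1 Proof of Corollary 2

Given an integer, let $\mathcal V$ accept only its sorted list of prime factors, in a fixed encoding. This circuit has polynomial size because primality is in $\mathsf P$. Let $\mathcal Q$ be Shor's algorithm [20], compiled into Hadamard, Toffoli and NOT gates [21]. By Theorem 1, QHD minimizes the resulting quartic in polynomial time, and any $\frac12$-approximate solution reveals the factors. ∎

### 5.2 Proof of Theorem 3

**The oracle.** Following [14], let $\mathbb F=\mathbb F_{2^k}$ and

$$\mathcal O(a,b)=\pi(b+\varsigma a),$$

where $\varsigma\in\mathbb F$ and the permutation $\pi$ of $\mathbb F$ are hidden. The element $\varsigma$ is the only $e$ with $\mathcal O(1,e)=\mathcal O(0,0)$.

Use four $k$-qubit registers. Apply Hadamard gates to the first two, XOR $\mathcal O$ into the third, and apply the Hadamard gates again. The first two registers are then uniformly distributed over pairs $(\alpha,\alpha')$ satisfying

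$$\alpha\cdot a=\alpha'\cdot(\varsigma a)\quad\text{for all }a,$$

where the dot is the binary inner product. Such a pair determines $\varsigma$ unless $\alpha'=0$, which has probability $2^{-k}$. XOR the decoded value into the fourth register and undo the earlier operations. The result is within $2^{1-k/2}$ of $|0,0,0,\varsigma\rangle$.

**The program.** An XOR is a diagonal sign gate conjugated by Hadamard gates on its target. The circuit therefore consists of $O(1)$ Hadamard layers and $O(1)$ diagonal sign gates. At rate $r=1$, each is one step of a program on $n=4k$ spins:

- For Hadamard gates on a set $I$, use $P=-\sum_{i\in I}z_i-\sqrt7\sum_{i\notin I}z_i$ for time $\pi/\sqrt8$. This is exact up to a global phase.
- For a sign $(-1)^{\varphi(z)}$ with $\varphi\in\{0,1\}$, use $P=\pi n^2\varphi$ for time $n^{-2}$. The error is at most $1/n$.

Take $J=0$ and $B=10^4n$. Let $P_N$ vanish at $(0,0,0,\varsigma)$ and equal $10^4n$ elsewhere. For large $k$, this program succeeds at rate $1$. It has size $O(k^2)$ and $N=O(1)$, and every value $P_j(z)$ can be computed with two calls to $\mathcal O$. The construction (3.4)–(3.5) gives $d=8k+O(1)$.

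**The quantum bound.** Apply Theorem 8 with $\lambda_f=\max(\Lambda,O(d/\delta^2))$. Only the bounded term $\gamma\nu\widehat C$ depends on the oracle. By Step 1, the initial state is within $o(1)$ of a known product state.

Pass to the interaction picture of the known terms. The remaining Hamiltonian has a known norm bound whose time integral is $M=\mathrm{poly}(d,1/\delta)$. The randomized product formula of [22] simulates it to any fixed error with $O(M^2)$ exponentials. Each exponential takes two value queries to $f$.

**The classical bound.** By (3.4), $O(1)$ calls to $\mathcal O$ determine $f$ on a neighborhood of any query point. They therefore determine all its derivatives there. By Lemma 7, a $\frac12$-approximate solution reveals $\varsigma$.

Choose $\varsigma$ and $\pi$ uniformly, and fix the algorithm's randomness. Until two distinct queries have the same value of $b+\varsigma a$, the answers can be simulated by random distinct labels independent of $\varsigma$. Each pair of simulated queries collides for at most one $\varsigma$. An algorithm making $Q$ calls thus succeeds with probability at most $(Q^2+1)2^{-k}$. Success probability $1/2$ requires $Q=\Omega(2^{k/2})=\Omega(2^{d/16})$. ∎

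# Appendices

## A Proof of Lemma 4

We use three classical facts about smooth, polynomially growing, one-dimensional confining potentials with finitely many nondegenerate global minima, as $\lambda\to\infty$.

- Each fixed eigenvalue converges to the corresponding eigenvalue of the direct sum of the harmonic oscillators at the global minima [15, I].
- The corresponding eigenfunctions, even with polynomial weights, have norm $O(e^{-c\lambda})$ outside any fixed neighborhood of those minima [15, II].
- For the symmetric quartic, the splitting is asymptotic to a constant times $\sqrt\lambda\,e^{-c_1\lambda}$ [16].

**Gaps.** One-dimensional eigenvalues are simple, and for $w$ their parities alternate. The first fact gives the three gaps for large $\lambda$. As $\lambda\to0$, the substitution $x=\lambda^{-1/3}u$ turns $\lambda^{1/3}h$ into $-\frac12\partial_u^2+u^4$ plus a vanishing, relatively bounded perturbation. This gives the gaps, and $\Gamma=\Theta(\omega)$, for small $\lambda$. Continuity covers the intermediate range.

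**Derivatives.** By (2.1), a complex time shift $\Delta t$ changes $h$ by a perturbation of size $O(|\Delta t|)$ relative to $h+\omega$. Analytic perturbation theory [19, Chapter VII] extends $e$ and $\chi$, normalized by $\int\chi^2=1$, to a disc of fixed radius about each real time $t_0$. There, $e$ and $(h(t_0)+\omega)\chi$ are $O(\omega)$. Cauchy's estimates complete item 1.

**Localization.** A harmonic ground state at a global minimum solves the eigenvalue equation up to $O(\lambda^{-1/2})$. The same holds for its even and odd combinations. The gaps give the approximation in item 3.

Next, $|\chi_o|$ is an even trial state with excess energy $2\Gamma$. Hence $\||\chi_o|-\chi_e\|=O(\sqrt\Gamma)$, so $\chi_{\pm1}$ has norm $O(\sqrt\Gamma)$ on the wrong half-line. With the second fact, this proves the tail bound and $\xi\to1$.

**The clock.** Put $u=y-y_*$, and take expectations in $\chi_v$. The identity $\langle v'\rangle=0$ reads

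$$v''(y_*)\langle u\rangle+12y_*\langle u^2\rangle+4\langle u^3\rangle=0.$$

Since $u^2=O(v)$, (2.1) gives $\|u^2\chi_v\|=O(1/\lambda)$. Together with item 3, this yields

$$\langle u^2\rangle=\frac1{2\lambda\sqrt{v''(y_*)}}+O(\lambda^{-3/2}),\qquad\langle|u|^3\rangle=O(\lambda^{-3/2}).$$

Therefore $\mu=y_*-c_2/\lambda+O(\lambda^{-3/2})$.

**Differentiating the asymptotics.** Suppose a function is holomorphic and $O(1)$ on a disc of fixed radius about $t_0$. Suppose also that it has magnitude at most $\delta<1/2$ on a real interval $|t-t_0|\le\rho$, where $\rho$ is at most half that radius. Its Taylor polynomial of degree $O(\log(1/\delta))$ is then bounded by $2\delta$ on the interval. Markov's polynomial inequality bounds the $j$th derivative at $t_0$ by

$$O\big(\delta\,\rho^{-j}\log^{2j}(1/\delta)\big),\qquad j=1,2.$$

Apply this to $\Gamma$, with $\rho=1/\lambda$ and $\delta=O(\Gamma)$, to complete item 2. Apply it to $\mu-y_*+c_2/\lambda$, with constant $\rho$ and $\delta=O(\lambda^{-3/2})$, to get $\dot\mu\sim2c_2/\lambda$. This completes item 4. ∎

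## B Digital simulation

**Lemma 9.** *For the quartics of Theorem 1, QHD can be simulated to any fixed accuracy with $\mathrm{poly}(d,\lambda_f,1/\epsilon)$ gates.*

*Proof.* Let $\lesssim$ hide such a polynomial, and shift $f$ to be nonnegative. By Step 1, we may start from the product ground state for $F$. By (2.1),

$$\frac d{dt}\|H\Psi\|\le\|\dot H\Psi\|\le4\|H\Psi\|+\mathrm{poly}(d,\lambda_f).$$

The evolution lasts for time $\log\lambda_f$. Hence $\|\nabla^2\Psi\|+\|(1+\|\mathbf x\|^4)\Psi\|\lesssim1$ throughout.

Let $\Pi_\ell$ project onto products of the first $\ell^3$ Dirichlet modes of $[-\ell,\ell]$, extended by zero. Put $\|\phi\|_*=\|\nabla\phi\|+\|(1+\|\mathbf x\|^2)\phi\|$. On the range of $\Pi_\ell$, we have $\|\phi\|_*\lesssim\ell^2\|\phi\|$.

Split $\Psi$ with a smooth cutoff that is supported in $[-\ell,\ell]^d$ and equals $1$ on $[-\ell/2,\ell/2]^d$. The outer part has $L^2$-norm $\lesssim\ell^{-4}$ and, by interpolation, $*$-norm $\lesssim\ell^{-2}$. The discarded modes of the inner part have frequency $\Omega(\ell^2)$, so they satisfy the same two bounds. Therefore

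$$\|(1-\Pi_\ell)\Psi\|_*\lesssim\ell^{-2}.$$

Let $\Psi_\ell$ start from $\Pi_\ell\Psi$ and evolve under the compression of the quadratic form $H[\cdot,\cdot]$ to the range of $\Pi_\ell$. Since $\dot H\le2H$ as forms, $\|\Psi_\ell\|_*\lesssim1$. Consequently,

$$\epsilon\Big|\frac d{dt}\langle\Psi,\Psi_\ell\rangle\Big|=\big|H[(1-\Pi_\ell)\Psi,\Psi_\ell]\big|\lesssim\ell^{-2}.$$

A polynomial $\ell$ therefore suffices. The compressed Hamiltonian is a sum of one-site and two-site terms on $d$ sites of dimension $\ell^3$. Their norms and time derivatives are polynomially bounded, so a product formula simulates the evolution with polynomially many gates. State preparation, and position measurement to inverse-polynomial resolution, act on each site separately and also have polynomial cost. ∎
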